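# Real-Time Mobile Advertising with Rentals That Reach at Most M Vehicles: The Optimal Competitive Ratio Is 1/2 + Θ(√(log M / M))

Claude

*Autonomous unpublished manuscript*

**Abstract**—An advertiser in a vehicular ad-hoc network (VANET) rents infrastructure one time-batch at a time, and gains little from reaching the same vehicle repeatedly. This paper determines what fraction of the best utility in hindsight can be secured under arbitrary mobility. In each batch, the advertiser sees which vehicles each affordable strategy would reach, at most $M$ per strategy, and picks one strategy. Only a capped number of exposures count for each vehicle. Future traffic is unknown and does not react to the advertiser. Greedy selection secures one half. We prove that the optimal competitive ratio is $1/2+\Theta(\sqrt{\log M/M})$. The algorithm runs in polynomial time, and the converse holds regardless of running time. The main tool is an online correlated selection rule for options that cover many elements at once.

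**Index Terms**—Vehicular ad-hoc networks, Mobile advertising, Competitive analysis, Online correlated selection.

## I. INTRODUCTION

In the advertising scheme of [1], a city is divided into blocks, and a central data manager (CDM) leases their roadside units. An advertiser chooses blocks in real time, hoping to do as well as the best sequence of choices. Its utility is computed from vehicle densities and is summed over time.

Density stands in for the actual goal, which is to reach many vehicles. Two crowded blocks rented at different times may hold the same vehicles. Once this is taken into account, the worth of a rental depends on future traffic. We ask how much of the optimum a real-time advertiser can then guarantee in a general dynamic network.

### A. Related Work

The regret analysis in [1] concerns a static network. When repeated exposures are capped, the utility is submodular, and greedy selection has competitive ratio $1/2$ [2].

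If every strategy reaches one vehicle, the problem is online matching. The optimal unweighted ratio is $1-1/e$ [3]. For weighted exposures, Fahrbach et al. [4] passed $1/2$ by introducing online correlated selection, which was developed further in [5], [6]. These rules select one element per round.

If a strategy reaches several vehicles, the problem is the whole-page optimization of Devanur et al. [7], with vehicles in the role of bidders. Their ratio tends to $1-1/e$ as the caps grow, but is $1/2$ for unit caps. With no bound on the reach, Kapralov et al. [8] rule out any constant above $1/2$ in polynomial time, unless NP = RP. Improvements are known for a bounded number of alternatives [9] and for random arrival order [10]. To our knowledge, for arbitrary order, caps and menus, no ratio above $1/2$ was known even for $M=2$.

Several of our ingredients come from earlier work:

- Dividing rounds at random into senders and receivers is from [4].
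- Rounding a potential-based fractional algorithm follows [5], and integrating over value levels follows [7].
- Gaining the inverse square root of the degree by responding to a random partial assignment is the idea of Barak et al. [11] for offline constraint satisfaction.
- Hard instances with random departures appear in [3], [8].
- We use the classical high-temperature expansion, and bound its terms by operator norms in the manner of [12].

### B. Contributions

We show that the best possible advantage over $1/2$ is of order $\sqrt{\log M/M}$, for randomized algorithms against traffic fixed in advance (Theorem 2). The algorithm allows arbitrary exposure values, caps and menus. The converse needs only unit values, unit caps and disjoint blocks.

The main work is a selection rule that beats independent sampling by this order (Theorem 1). Its constants are absolute but very small, so the result identifies the order of the advantage and is not a tuned protocol.

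*Structure of the paper:* Section II gives the model. Section III states the selection theorem and derives the competitive ratio from it. Section IV proves the selection theorem, and Section V concludes.

## II. SYSTEM MODEL

There are $T$ time-batches. At the start of each batch, the CDM announces a finite menu of strategies that the advertiser can afford. Strategy $S$ gives vehicle $v$ an exposure of value $w_{S,v}\ge0$, and this value is positive for at most $M$ vehicles. The values are announced with the menu. They may reflect location, and may include vehicle-to-vehicle relays known at that time. Prices enter only through the menu.

The advertiser knows $M$ and irrevocably picks one strategy $S_t$ per batch. Each vehicle has a known integer cap $k_v\ge1$, and the utility is

$$\sum_v\big(\text{sum of the }k_v\text{ largest values among }w_{S_1,v},\dots,w_{S_T,v}\big).\tag{1}$$

With unit values and caps, this is the number of distinct vehicles reached.

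The menus are arbitrary, but do not depend on the advertiser's random choices. Let OPT be the largest utility of any sequence of strategies, and let ALG be the expected utility of an algorithm. Let $\rho(M)$ be the supremum of all $\rho$ such that some online algorithm has $\mathrm{ALG}\ge\rho\,\mathrm{OPT}$ on every input. Running times count real arithmetic and Gaussian sampling at unit cost.

## III. CORRELATED STRATEGY SELECTION

### A. Basic idea

Earlier random choices make the number of unreached vehicles in a strategy fluctuate by about $\sqrt M$. The best of polynomially many strategies should therefore gain about $\sqrt{M\log M}$. However, batches that react to the same fluctuation become positively correlated, and this can cost more than it gains. Our rule removes that correlation.

We first isolate the selection problem. Put $\gamma=\sqrt{\ln M/M}$. At step $t$, a finitely supported distribution $x_t$ over *options* arrives, and one option must be selected. The input is fixed in advance. Each option $S$ carries at most $M$ *tokens*, and we write $u\in S$ when it carries $u$. With $x_t(u)=x_t\{S:u\in S\}$, we assume

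$$x_t(u)\le\gamma,\qquad \sum_tx_t(u)\le 1/4.\tag{2}$$

The sum in (2) is the *mass* of $u$.

A *target* $F$ specifies a set $F_t$ of options for each step. Put $f_t=x_t(F_t)$, and call $y=\sum_tf_t$ its *load*. The target is *missed* if no step $t$ selects from $F_t$. It *contains* $u$ if, at each step $t$, all options carrying $u$ lie in $F_t$. It is *eligible* if it contains a token of mass at least $1/32$, or if $\sum_tf_t^2\ge\gamma/16$.

**Theorem 1.** There are absolute constants $c_1>0$ and $M_0$ with the following property. For $M\ge M_0$, a polynomial-time online rule guarantees, for every input satisfying (2) and every target $F$,

$$\Pr[F\text{ missed}]\le e^{-3y/4},\tag{3}$$

$$\Pr[F\text{ missed}]\le e^{-y}\big(1-c_1\gamma\,\mathbf 1\{F\text{ eligible}\}\big)+M^{-0.5002}.\tag{4}$$

### B. Application to mobile advertising

We may assume unit caps. Replace $v$ by $k_v$ copies, and let a strategy direct its exposure of $v$ to any one copy. The optimum is unchanged, and the true utility is at least that of the copies. The maximization below splits over vehicles, so it remains polynomial.

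Call $e=(v,z)$, with $z>0$, a *level*. Strategy $S$ covers $e$ if $w_{S,v}\ge z$. The utility is the total Lebesgue measure of the covered levels. Each level defines a target, whose load we denote by $y_e$.

We use Theorem 1 with $M'=\max(M_0,7000M)$ in place of $M$, and compute $\gamma$ from $M'$. Put $\sigma=c_1\gamma/18$ and $\alpha=0.001$. Enlarging $M_0$ if necessary, assume $\sigma\le1/28$. Define

$$b(y)=\tfrac12e^{-y}+\sigma(16e^{-2y}-9e^{-y}),\qquad \Psi(y)=\int_0^yb=(1-e^{-y})\big(\tfrac12+\sigma(8e^{-y}-1)\big).$$

**Rule for the mixed strategy:** Build $x_t$ in $M'$ increments. Each increment adds mass $1/M'$ to a strategy maximizing the integral of $b(y_e)$ over its covered levels, and then updates the loads.

**Rule for the tokens:** Let $W_v(t)$ be the largest $z$ such that $(v,z)$ has load at least $1/8$ before batch $t$, or $0$ if there is none. A level $(v,z)$ is a token in batch $t$ if:

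- $z$ is an integer power of $1+\alpha$, and $z\ge\alpha W_v(t)$;
- its load before the batch lies in $[1/8,1/4)$;
- it gains load at most $\gamma$ in the batch.

The token is carried by the strategies that cover it. Since $\alpha W_v(t)\le z\le W_v(t)$, a vehicle has at most 7000 tokens in a batch. Condition (2) holds, and $S_t$ is selected by Theorem 1.

**Theorem 2.** There is an absolute constant $c>0$ such that, in the model of Section II and for every $M\ge2$,

$$\frac12+c\sqrt{\frac{\ln M}{M}}\ \le\ \rho(M)\ \le\ \frac12+\sqrt{\frac{\ln M}{8M}}+\frac1{2M}.$$

The polynomial-time algorithm above achieves the lower bound.

**Proof.**

**Upper bound derivation:** Use unit values and caps, with $M^2$ vehicles present at all times. In each batch, partition them uniformly at random into $M$ blocks of size $M$. These blocks form the menu. After the batch, the vehicles of one uniformly random block leave forever, and $M$ new vehicles enter. Renting the departing block each time gives $\mathrm{OPT}=MT$.

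Let $X_t$ be the number of unreached vehicles present before batch $t$, and let $g_t$ be the gain of an arbitrary algorithm. By Hoeffding's inequality for sampling without replacement [13], the centered number of unreached vehicles in a block is sub-Gaussian with variance proxy $M/4$. Maximizing over $M$ blocks gives

$$\mathbb Eg_t\le \mathbb EX_t/M+\sqrt{M\ln M/2}.$$

In expectation, $\mathbb E(X_t-g_t)/M\ge\mathbb EX_t/M-1$ vehicles leave unreached. There are at most $MT+M^2$ vehicles in all, so

$$2\,\mathrm{ALG}-T\sqrt{M\ln M/2}-T\le MT+M^2.$$

This holds on average over the input, and hence for some fixed input. Let $T\to\infty$.

**Lower bound derivation:** Let $O$ be the set of levels covered by an optimal sequence, and let $y_e$ denote final loads. The function $b$ is decreasing, lies in $(0,1]$, and satisfies $b(y+1/M')\ge e^{-2/M'}b(y)$. Comparing each increment with the optimal strategy of its batch gives

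$$\int\Psi(y_e)\ge\int_Ob(y_e)-2\,\mathrm{OPT}/M'.$$

Let $p_e$ be the probability that $e$ is covered. By (3), $p_e\ge\frac34(1-e^{-y_e})\ge\Psi(y_e)$. Therefore

$$\mathrm{ALG}\ge\int_O\big(b(y_e)+p_e-\Psi(y_e)\big)-2\,\mathrm{OPT}/M'.\tag{5}$$

Direct calculation gives

$$b(y)+1-e^{-y}-\Psi(y)=\tfrac12+\sigma(1-18e^{-y}+24e^{-2y}).$$

Call a level *bad* if its load is at least $1/4$ and it is not eligible. Up to the additive error in (4), the integrand in (5) is at least $\frac12+\sigma$ on levels that are not bad. For $y<1/4$ this holds because $24e^{-y}\ge18$, and for eligible levels it holds because $c_1\gamma=18\sigma$. On bad levels, the integrand is at least $\frac12-17\sigma$, up to the same error.

It remains to bound the measure of the bad levels. Let $W_v$ be the final value of $W_v(t)$, and let $z^*\le W_v$ be the highest level of $v$ with load at least $1/4$, if there is one. Take $z\in[\alpha W_v,z^*/(1+\alpha)]$, and a power $z'$ of $1+\alpha$ in $[z,z^*]$.

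Suppose the batches that give $(v,z')$ more than $\gamma$ contribute at least $1/16$ in total. Then $(v,z)$ has $\sum f_t^2\ge\gamma/16$. Otherwise, the token $(v,z')$ has mass at least $1/8-1/16-\gamma\ge1/32$, and $(v,z)$ contains it. In both cases $(v,z)$ is eligible. So the bad levels of $v$ have measure at most $2\alpha W_v$.

By (3), levels below $W_v$ have $p_e\ge1/12$. Hence $\sum_vW_v\le12\,\mathrm{OPT}$, and

$$\mathrm{ALG}/\mathrm{OPT}\ge\tfrac12+\sigma-432\alpha\sigma-o(\gamma)\ge\tfrac12+\sigma/2$$

when $M_0$ is large. Since $M'=\Theta(M)$, the claim follows. ∎

## IV. PROOF OF THEOREM 1

Throughout, $\delta=0.001$ and $M$ is large. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln M$. We discard events of probability $M^{-\omega(1)}$, which is harmless because the quantities evaluated on them have polynomially bounded second moments.

### A. Signal steps and tame targets

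A fair coin chooses one of two rules. In both, each step is independently a *signal* step with probability $3/4$, and a *response* step otherwise.

A signal step draws independent samples $A_t,A'_t\sim x_t$ and a uniform sign $\eta_t$. It selects $A_t$ if $\eta_t=-1$, and $A'_t$ otherwise. In either case, the tokens of $A_t$ are *marked* at $t$. For a set $h$ of signal steps, put $\eta_h=\prod_{s\in h}\eta_s$.

The signal steps alone give (3). When $y>2\ln M$, (3) implies (4). So fix a target $F$ with $y\le2\ln M$, and define

$$\pi=\prod_t(1-f_t),\qquad p_t(u)=x_t\{S\in F_t:u\in S\},$$

$$o(u)=\sum_tp_t(u),\qquad \bar o(u)=\sum_tf_tx_t(u),\qquad \lambda_k=\sum_uo(u)^k.$$

Note that $\bar o(u)\le\gamma y$, and that $\sum_uo(u)$ and $\sum_u\bar o(u)$ are both at most $My$. Call $F$ *tame* if

$$\max_tf_t\le\tfrac12,\qquad\lambda_2\le M^{1/2+\delta},\qquad\lambda_6\le M^{1/4+\delta},\qquad\lambda_{22}\le M^{2\delta}.$$

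The first rule gains more than we need on targets that are not tame. The second rule gains order $\gamma$ on tame targets that contain a token of mass at least $1/32$.

Let $B^+$ be the set of signal steps with $A_t\in F_t$, and $B^-$ the set with $A'_t\in F_t$. Put $B=B^+\cup B^-$. Condition on the roles of the steps, on the samples, and on the event that all signal steps miss $F$. Then the signs are $+1$ on $B^+$, $-1$ on $B^-$, and independent and uniform elsewhere.

Under both measures used below, $|B|$ is a sum of independent indicators with mean $O(y)$. We may therefore assume $|B|\le\ln^2M$.

### B. The first rule

Let $h_u(t)$ be the set of steps before $t$ at which $u$ was marked. For a nonempty set $h$, let $J_h$ consist of the tokens whose marks up to step $\max h$ are exactly $h$. Define

$$\xi_u(t)=\eta_h/\sqrt{|J_h|}\quad\text{if }h=h_u(t)\text{ and }1\le|h|\le10,$$

and $\xi_u(t)=0$ otherwise.

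Put $\kappa=M^{-1/2-\delta/4}$ and $Y_t(S)=\kappa\sum_{u\in S}\xi_u(t)$. Let $\hat Y_t$ be $Y_t$ clipped to $[-M^{-\delta/8},M^{-\delta/8}]$. A response step selects $S$ with probability

$$x_t(S)\big(1+\hat Y_t(S)-\mathbb E_{x_t}\hat Y_t\big).$$

**Lemma 1.** Under the first rule, a tame target is missed with probability at most $\pi+\tilde O(\kappa)$. Any other target is missed with probability at most $e^{-y}(1-M^{-1/2+\delta/5})$.

**Proof.** Every response step hits $F$ with conditional probability at least $f_t(1-2M^{-\delta/8})$. If some $f_t>1/2$, the miss probability is therefore at most $e^{-y-1/10+o(1)}$. Assume from now on that all $f_t\le1/2$.

Let $\Pr_F$ be the product measure in which the roles have their original law, and each signal step is conditioned to miss $F$. Under this measure, a signal step with $A_t=S$ has probability $\frac38x_t(S)$ for $S\in F_t$, and at most $\frac98x_t(S)$ for every $S$.

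Define

$$\varphi=\sum_{t\text{ response}}\frac{\mathrm{Cov}_{x_t}(\mathbf 1_{F_t},Y_t)}{1-f_t},$$

and define $\hat\varphi$ in the same way from $\hat Y_t$. Since $|\hat\varphi|\le4yM^{-\delta/8}\le1$,

$$\Pr[F\text{ missed}]\le\pi\,\mathbb E_Fe^{-\hat\varphi}\le\pi\big(1-\mathbb E_F\hat\varphi+\mathbb E_F\hat\varphi^2\big).\tag{6}$$

Fixing the signs on $B$ merges at most $(1+|B|)^{10}$ monomials into one. Hence, given roles and samples, any coefficients $c_h$ with $|h|\le10$ satisfy

$$\mathbb E_F\Big(\sum_hc_h\eta_h\Big)^2\le(1+|B|)^{10}\sum_hc_h^2.\tag{7}$$

The squared coefficients of $Y_t(S)$ sum to at most $\kappa^2M=M^{-\delta/2}$. By Bonami's inequality [14], a polynomial of degree at most 10 in uniform signs satisfies $\|\cdot\|_r\le(r-1)^5\|\cdot\|_2$ for $r\ge2$. A large constant $r$ gives $\mathbb E_F(Y_t(S)-\hat Y_t(S))^2\le M^{-10}$. We may thus replace $\hat\varphi$ by $\varphi$ in (6), at a cost of $o(\kappa)$.

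Write $\varphi=\varphi^+-\varphi^-$, where the two parts come from the terms $p_t(u)$ and $f_tx_t(u)$ of the covariance. The coefficient of $\eta_h$ in $\varphi^+$ is

$$c_h=\frac{\kappa}{\sqrt{|J_h|}}\sum_{u\in J_h}\ \sum_{\substack{t\text{ response}\\h_u(t)=h}}\frac{p_t(u)}{1-f_t}\ \ge0.$$

Cauchy–Schwarz gives $\sum_hc_h^2\le4\kappa^2\lambda_2$.

For $\varphi^-$, each coefficient is at most $2\kappa\gamma y\sqrt M$, and the squared coefficients sum to at most $4\kappa^2\gamma My^2$. Therefore

$$|\mathbb E_F\varphi^-|=\tilde O(\kappa),\qquad \mathbb E_F\varphi^2=\tilde O(\kappa^2\lambda_2+\kappa).$$

Only sets $h\subseteq B$ contribute to $\mathbb E_F\varphi^+$. A given token is marked at a step of $B^-$ with probability $O(\gamma y)$. By Cauchy–Schwarz, the sets that meet $B^-$ contribute at most $\tilde O(\kappa\sqrt{\gamma\lambda_2})$ in absolute value.

The sets $h\subseteq B^+$ contribute at least $\frac23\kappa\,\mathbb E_FG$, where

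$$G=\sum_{\substack{h\subseteq B^+,\ J_h\ne\emptyset\\1\le|h|\le10}}\ \sum_{\substack{t\in B^+\\t>\max h}}\frac{|J_{h\cup\{t\}}|}{\sqrt{|J_h|}}.$$

Indeed, given the past, step $t$ is a response step with probability $1/4$, while $\mathbf 1\{t\in B^+\}|J_{h\cup\{t\}}|$ has mean $\frac38\sum_{u:h_u(t)=h}p_t(u)$.

We now bound $G$ from below. For $k\le11$, let $\mathcal E_{u,k}$ be the event that $u$ has at least $k$ marks and the first $k$ lie in $B^+$. By (2), the probability of having no marks outside a specified set of steps is at least $23/32$. Hence

$$\Pr\nolimits_F[\mathcal E_{u,k}]=\Omega\big((o(u)-k\gamma)_+^k\big).\tag{8}$$

Since $G\ge M^{-1/2}\sum_u\mathbf 1_{\mathcal E_{u,2}}$, we obtain

$$\lambda_2/\sqrt M\le O(\mathbb E_FG)+\tilde O(1).\tag{9}$$

Next, take $\ell\in\{2,10\}$ and $h\subseteq B^+$ of size $\ell+1$. Let $n_i$ be the size of the class $J$ of the first $i$ steps of $h$. Then $n_1\le M$ and $n_{i+1}\le(1+G)\sqrt{n_i}$. Induction gives $|J_h|\le(1+G)^2M^{2^{-\ell}}$. Applying Cauchy–Schwarz within each class,

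$$\sum_uo(u)^{\ell+1}\mathbf 1_{\mathcal E_{u,\ell+1}}\le|B|^{\ell+1}(1+G)M^{2^{-\ell-1}}\sqrt{\lambda_{2\ell+2}}.$$

By (8), the left side has expectation $\Omega(\lambda_{2\ell+2}-1)$. Here we used that tokens with $o(u)\le22\gamma$ contribute less than 1 to $\lambda_{2\ell+2}$. Together with (9), this shows that $\mathbb E_FG=\tilde\Omega(M^{\delta/2})$ whenever $F$ is not tame.

Finally, (9) bounds both error terms $\tilde O(\kappa\sqrt{\gamma\lambda_2})$ and $\tilde O(\kappa^2\lambda_2)$ by $o(\kappa)\mathbb E_FG+\tilde O(\kappa)$. So (6) is at most

$$\pi\big(1-\tfrac12\kappa\,\mathbb E_FG+\tilde O(\kappa)\big).$$

Both claims follow, since $\pi\le e^{-y}$. ∎

### C. The second rule

Let $\varepsilon\in(0,\delta]$ be a small absolute constant, to be fixed in Lemma 3. Put

$$d=66,\qquad K=\lfloor M^\varepsilon\rfloor,\qquad P=K^4,\qquad q=3+3/\varepsilon,\qquad\beta=\sqrt{\ln M}/q.$$

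**Erasing tokens:** The options carrying $u$ in steps $1,\dots,t$ form a target. Erase $u$ from the first step $t$ at which this target is not tame, and from all later steps. A token contained in a tame target is never erased.

After erasure, put $o(u,u')=\sum_tx_t\{S:u,u'\in S\}$. For every $u$, the sums $\sum_{u'}o(u,u')^k$ with $k=2,6,22$ obey the tame bounds. By Cauchy–Schwarz, the sum with $k=4$ is at most $M^{3/8+\delta}$.

**Tuples:** Give each signal step an independent uniform color in $\{1,\dots,d\}$. Once $u$ has been marked in every color, its *tuple* $h(u)$ consists of its first mark in each color.

Two tokens are *related* if their first marks agree in at least 22 colors. The relatives of $u$ are known as soon as $u$ has a tuple. A token is *usable* once it has a tuple, provided it has at most $M^{3\delta}$ relatives, itself included.

**Candidates and pruning:** A response step draws $K$ independent *candidates* and one *fallback* from $x_t$. Number the candidates of all steps consecutively. In this section, $S_j$ denotes candidate $j$, and $t(j)$ denotes its step.

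Let $\mathcal H_j$ be the set of tuples of tokens usable at $t(j)$. Let $H_j^0$ be the set of tuples of usable tokens in $S_j$. Obtain $H_j$ from $H_j^0$ by deleting every $h$ for which one of the following holds.

- (a) Some step of $h$ lies in more than $M^{0.51}$ tuples of $H_j^0$.
- (b) $h$ lies in more than $M^{0.01}$ of the sets $H_i^0$ with $i\le j$.
- (c) $\sum_{i<j:\,h\in H_i^0}|H_i^0\cap H_j^0|>M^{0.51}$.
- (d) Some $h'\in\mathcal H_j\setminus\{h\}$ agrees with $h$ in at least 22 colors, and more than $M^{0.46}$ pairs in $H_j^0\times\mathcal H_j$ have symmetric difference $h\triangle h'$.

**Scores:** Let $c_j=M^{-1/2}\mathbf 1_{H_j}$, a vector indexed by tuples, and write $\langle c,\eta\rangle=\sum_hc(h)\eta_h$. With fresh standard Gaussians $\zeta_j,\zeta'_j$, define

$$Y_j=\langle c_j,\eta\rangle+\sqrt{1-\|c_j\|^2}\,\zeta_j-\sum_{i<j}\langle c_j,c_i\rangle(Y_i-\zeta_i').\tag{10}$$

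**Selection:** Put $L_j=e^{\beta Y_j-\beta^2/2}$, $\bar L_j=\min(L_j,4K)$ and $p=1/(4K)$. Examine the candidates of the step in order, accepting $j$ with probability $p\bar L_j$. Select the first accepted candidate, or the fallback if none is accepted.

Both rules are online and run in polynomial time.

### D. The scores are almost independent

In this subsection, fix all roles, colors and samples. Then $Y_j$ is the sum of a term $\langle\Theta_j,\eta\rangle$ and a linear combination of the Gaussians.

A vector indexed by tuples is a tensor with one index per color. A *flattening* is the matrix obtained by splitting the colors into two nonempty groups.

**Lemma 2.** The variables $Y_j$ are orthonormal. If $\theta=\sum_ja_j\Theta_j$ with $\sum_j|a_j|\le P$, then:

1. $\|\theta\|_2\le P$, and every flattening of $|\theta|$ has operator norm at most $\Delta:=2PM^{-0.24}$.
2. $\|\theta-\sum_ja_jc_j\|_\infty\le2PM^{-0.74}$.
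3. For every nonempty $m$, we have $\nu(m):=\sum_{h\triangle h'=m}|\theta_h\theta_{h'}|\le2P^2M^{-0.54}$.

**Proof.** Let $C$ and $\Theta$ have rows $c_j$ and $\Theta_j$. Let $\Gamma$ be the strictly lower triangular part of $CC^\top$.

By (10), $(I+\Gamma)Y$ has covariance $I+\Gamma+\Gamma^\top+\Gamma\Gamma^\top=(I+\Gamma)(I+\Gamma)^\top$. So $Y$ has covariance $I$, and $\|\Theta\|_{\rm op}\le1$. Moreover, $\Theta=(I+\Gamma)^{-1}C$. The symmetric part of $I+\Gamma$ is at least $I/2$, so $\|(I+\Gamma)^{-1}\|_{\rm op}\le2$.

By rule (c), each row of $\Gamma$ has norm at most $M^{-0.245}$. Hence the correction $E_j=\Theta_j-c_j=-\sum_i\Gamma_{ji}\Theta_i$ has norm at most $M^{-0.245}$.

A zero-one matrix with at most $r$ ones per row and $r'$ per column has norm at most $\sqrt{rr'}$. Apply this to one column of $C$, and to the columns containing a given step $s$. Rules (a) and (b) give

$$|E_j(h)|\le2M^{-0.74},\qquad\Big(\sum_{h\ni s}E_j(h)^2\Big)^{1/2}\le2M^{-0.485}.\tag{11}$$

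This proves item 2.

Usability gives the following property:

(∗) Any 22 steps lie together in at most $M^{3\delta}$ tuples of $\bigcup_j\mathcal H_j$.

In a flattening, one group has at least 22 colors. So (∗) and rule (a) bound the flattenings of $c_j$ by $(M^{3\delta+0.51-1})^{1/2}\le M^{-0.24}$. Adding $\|E_j\|_2$ proves item 1.

For item 3, at most $M^{0.46}$ pairs in $H_i\times H_j$ have symmetric difference $m$. If $m$ involves at least 22 colors, this follows from (∗), which gives at most $2^dM^{3\delta}$ pairs. Otherwise it follows from rule (d). So the products of $c_i$ with $c_j$ contribute at most $P^2M^{-0.54}$.

In any pair counted by $\nu(m)$, each tuple contains one of two fixed steps of $m$. By Cauchy–Schwarz, rule (a) and (11), the terms involving a correction contribute $O(P^2M^{-0.73})$. ∎

**Lemma 3.** Fix the signs on a set $B$ of at most $P$ signal steps, leaving the others uniform. Put $n_j=\sum_{h\in H_j,\,h\subseteq B}\eta_h$. For every set $U$ of at most $K^3$ candidates,

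$$\Big|\,\mathbb E\prod_{j\in U}\bar L_j-1-\frac{\beta}{\sqrt M}\sum_{j\in U}n_j\Big|\le4M^{-0.52}.$$

**Proof.** Take $\theta$ as in Lemma 2, and put $Z=\langle\theta,\eta\rangle$, $R=P^3$ and $k=20R$.

**Step 1: counting covers.** For a set $\mathcal A$ of tuples, let $\partial\mathcal A$ be the set of steps that lie in an odd number of them. Define

$$V_\ell=\sum_{|\mathcal A|=\ell,\ \partial\mathcal A\subseteq B}\ \prod_{h\in\mathcal A}|\theta_h|.$$

We claim that

$$V_1\le P^{O(1)}M^{-1/2},\qquad\sum_{\ell=2}^{2k}4^\ell V_\ell\le M^{-0.52}.\tag{12}$$

The first bound follows from item 2 of Lemma 2, since at most $P^d$ tuples lie in $B$.

For the second, order the tuples of $\mathcal A$. In each color, pair up tuples that have the same step, leaving unpaired only steps in $B$. This gives an edge-colored multigraph on $\ell$ vertices. There are at most $\ell^{d\ell}$ such graphs.

For each graph, we bound the sum over assignments of tuples separately on each connected component. Call a component *closed* if it has no unpaired step, and *open* otherwise. Let $r$ be its number of vertices. Closed components have even $r$, and $r\ne2$ because the tuples are distinct.

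- *Open, $r=1$.* The sum is at most $P^{O(1)}M^{-1/2}$.

- *Open, $r=2$.* The two tuples have a nonempty symmetric difference contained in $B$. Item 3 gives $P^{O(1)}M^{-0.54}$.

- *Closed, $r=4$.* One of the three pairings, say $\{1,2\},\{3,4\}$, is used in at least 22 colors. Also $h_3\triangle h_4=h_1\triangle h_2\neq\emptyset$. By (∗) and item 3, the sum is at most $M^{3\delta}\|\theta\|_2^2\max_m\nu(m)\le P^{O(1)}M^{-0.537}$.

- *Closed, $r\ge6$.* Any two edges at a vertex lie on a common cycle, obtained by alternating their two colors. So the component is 2-connected. By [15], a 2-connected graph can be ordered from one end of any given edge to the other, so that every other vertex has an earlier and a later neighbor. Contract the tensors in this order. Each middle vertex acts as a flattening of $|\theta|$ tensored with an identity. The sum is at most $P^2\Delta^{r-2}$.

- *Open, $r\ge3$.* Attach all unpaired steps to one new vertex. Alternating paths now close up through this vertex, and removing it leaves the component connected. So the graph is again 2-connected. Order it from the new vertex to one of its neighbors. Start with the vector $\mathbf 1_B$ on each edge at the new vertex, except for one edge to that neighbor, which is contracted with $\mathbf 1_B$ last. All $r$ vertices then act as flattenings, so the sum is at most $P^{dr/2}\Delta^r$.

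Multiplying over components, and using $\ell\le40P^3$, we get

$$4^\ell V_\ell\le P^{C_0\ell}M^{-\max(0.53,\,0.13\ell)}\qquad(2\le\ell\le2k)$$

for an absolute constant $C_0$. Fix $\varepsilon$ so small that $P^{C_0}$, and each fixed power of $P$ occurring in this proof, is at most $M^{0.001}$. This proves (12).

**Step 2: a truncated exponential moment.** Define the entire function

$$\Phi(z)=\sum_{|\mathcal A|\le2k,\ \partial\mathcal A\subseteq B}\eta_{\partial\mathcal A}\prod_{h\in\mathcal A}\sinh(z\theta_h)\prod_{h\notin\mathcal A}\cosh(z\theta_h).$$

Expanding $e^{zZ}=\prod_h\big(\cosh(z\theta_h)+\eta_h\sinh(z\theta_h)\big)$ shows that $\Phi(z)$ and $\mathbb Ee^{zZ}$ have the same Taylor coefficients up to order $2k$.

By (12), $|\Phi(z)|\le2e^{8P^2}$ for $|z|\le4$. Cauchy's estimate gives

$$|\mathbb EZ^i|\le2e^{8P^2}4^{-i}\,i!\qquad(i\le2k).\tag{13}$$

Taking $i=4R$ yields $\Pr[|Z|>R]\le e^{-3R}$.

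Let $\mathcal T$ be the Taylor polynomial of the exponential of degree $k$. Each of the following three differences is at most $e^{-R}$.

- On $|Z|\le R$, the difference between $e^Z$ and $\mathcal T(Z)$, by the Taylor remainder.
- The difference between $\mathbb E[\mathcal T(Z);|Z|\le R]$ and $\mathbb E\mathcal T(Z)$, by Cauchy–Schwarz, (13) and the tail bound.
- The difference between $\mathbb E\mathcal T(Z)$ and $\Phi(1)$, by Cauchy's estimate.

Since $\|\theta\|_\infty\le2PM^{-1/2}$, we have $\prod_h\cosh\theta_h=e^{\|\theta\|^2/2}(1+O(P^4/M))$. Evaluate $\Phi(1)$ using (12) and item 2 of Lemma 2. The Gaussian part of $\sum_j a_jY_j$ is independent of the signs and has variance $\sum_ja_j^2-\|\theta\|^2$. We obtain

$$\Big|\,\mathbb E\big[e^{\sum_j(a_jY_j-a_j^2/2)};\,|Z|\le R\big]-1-M^{-1/2}\sum_ja_jn_j\Big|\le3M^{-0.52}.\tag{14}$$

The term $M^{-1/2}\sum_ja_jn_j$ is $o(1)$.

**Step 3: the cap.** Apply (14) with $a_j=\beta$ for $j\in U$ and $a_j=0$ otherwise. The event $|Z|>R$ contributes at most $(4K)^{K^3}e^{-3R}$ to the capped product.

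On $|Z|\le R$, capping lowers the product by at most

$$\sum_{i\in U}\mathbf 1\{L_i>4K\}\prod_{j\in U}L_j.$$

For each $i$, let $Z_i$ correspond to raising $a_i$ to $(q+1)\beta$. The part with $|Z_i|>R$ has expectation at most $e^Re^{-3R}$. On the remaining part, use $\mathbf 1\{L_i>4K\}\le(L_i/4K)^q$ and apply (14) again. This bounds the expectation by

$$2(4K)^{-q}e^{\beta^2q(q+1)/2}\le2K^{-3}M^{-2}.$$

Summing over $i$ completes the proof. ∎

### E. Pruning is rare

**Lemma 4.** For every token $u$, the expected number of candidates $j$ such that $u\in S_j$, $u$ has a tuple before $t(j)$, and $h(u)\notin H_j$ is $O(KM^{-\delta})$.

**Proof.** Given the roles and signal samples, the expected number of candidates carrying both $u$ and $u'$ is at most $Ko(u,u')$. The expected number of relatives of $u$ is at most $2^d\sum_{u'}o(u,u')^{22}\le2^dM^{2\delta}$. By Markov's inequality, the case in which $u$ is unusable contributes $O(KM^{-\delta})$.

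Now suppose $u$ is usable. For each deletion rule, we sum a dominating count over the candidates carrying $u$, take its expectation, and divide by $K$. We use that a symmetric relation $\sim$ of maximum degree $M^{3\delta}$ satisfies

$$\sum_{u_3\sim u_4}a(u_3)a'(u_4)\le M^{3\delta}\|a\|_2\|a'\|_2.\tag{15}$$

*Rule (a).* Count the tokens of $S_j$ that share a mark with $u$. The result is at most $\sum_{u'}o(u,u')^2\le M^{0.501}$.

*Rule (b).* Condition on the roles and signal samples. At most $M^{3\delta}$ tokens have the tuple of $u$, and each is in at most $K$ other candidates in expectation. The result is at most $1+M^{4\delta}$.

*Rule (c).* Count the choices of $i\ne j$ and usable $u_2,u_3,u_4$ such that $h(u_2)=h(u)$, $h(u_3)=h(u_4)$, $u_3\in S_j$ and $u_2,u_4\in S_i$. Given the roles and signal samples, the result is at most

$$K\sum_{u_2}\sum_{u_3\sim u_4}o(u,u_3)\,o(u_2,u_4)\le KM^{6\delta}M^{0.501}\le M^{0.508},$$

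where $\sim$ means having the same tuple.

*Rule (d).* Fix a color $\chi$ in which $h(u)$ and $h'=h(u_2)$ differ. Condition on the locations, colors and samples of the signal steps of all other colors. Let $\sim$ mean agreement in at least 22 of these other colors, restricted to tokens with at most $M^{3\delta}$ such neighbors. All usable tokens satisfy this restriction.

We have $u_2\sim u$. Each pair counted by rule (d) is $(h(u_3),h(u_4))$, where $u_3\in S_j$ and $u_3\sim u_4$. In color $\chi$, the token $u_3$ shares a mark with one of $u,u_2$, and $u_4$ shares a different mark with the other. These two marks and the candidate occur at three distinct steps, which remain independent under the conditioning. The result is therefore at most

$$\sum_{u_2\sim u}\sum_{u_3\sim u_4}o(u,u_3)\big[o(u,u_3)o(u_2,u_4)+o(u_2,u_3)o(u,u_4)\big].$$

By (15) and the second- and fourth-power bounds, this is at most $2M^{7/16+7\delta}=2M^{0.4445}$. There are $d$ choices of $\chi$.

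For each rule, the result is $O(M^{-\delta})$ times the deletion threshold. Markov's inequality completes the proof. ∎

### F. The gain of the second rule

**Lemma 5.** Under the second rule, the miss probability is at most

$$\pi+\tilde O(M^{-1/2})e^{-y}+O(M^{-0.52}).$$

If $F$ is tame, it is at most $\pi(1-c_2\gamma\iota)+\tilde O(M^{-1/2-\delta})$. Here $c_2>0$ is an absolute constant, and $\iota$ indicates that $F$ contains a token of mass at least $1/32$.

**Proof.** At a response step $t$, number the candidates locally by $1,\dots,K$. Let $\phi_j$ indicate that candidate $j$ lies in $F_t$, and let $\phi_0$ do the same for the fallback. Given the samples and scores, the step hits $F$ with probability $I_t(\bar L)$, where

$$I_t(L)=\sum_j\phi_j\,pL_j\prod_{i<j}(1-pL_i)+\phi_0\prod_i(1-pL_i).$$

Let $Q=\prod_{t\text{ response}}(1-I_t)$, a multilinear polynomial in the $L_j$. The expected number of response steps with a sample in $F$ is at most $(K+1)y$. We may therefore assume that there are at most $K^2$ such steps, so that $Q$ has degree at most $K^3$.

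Condition on the roles, colors and samples, and on the signal steps missing $F$. Applying Lemma 3 to every monomial gives

$$\Big|\,\mathbb EQ(\bar L)-Q(\mathbf 1)-\frac\beta{\sqrt M}\sum_jn_j\,\partial_jQ(\mathbf 1)\Big|\le4M^{-0.52}\|Q\|_1,$$

where $\|Q\|_1$ is the sum of the absolute values of the coefficients.

Now average, weighting by the indicator that the signal steps miss $F$. When all $L_j=1$, every selection is an independent sample from $x_t$. So $Q(\mathbf 1)$ contributes exactly $\pi$. Also $\mathbb E\|I_t\|_1\le\frac54e^{1/4}f_t\le2f_t$, so the weighted mean of $\|Q\|_1$ is at most

$$\prod_t\big(\tfrac34(1-f_t)+\tfrac14(1+2f_t)\big)\le1.$$

Since $\beta/\sqrt M=\gamma/q$, we conclude that

$$\Pr[F\text{ missed}]=\pi-\frac\gamma q\,\Xi+O(M^{-0.52}),\qquad \Xi=\mathbb E\sum_j\omega_{t(j)}\,n_j\,\partial_jI_{t(j)}(\mathbf 1).\tag{16}$$

Here $\omega_t$ is a product of independent factors in $[0,1]$, one for each $s\ne t$. The factor is the indicator of missing $F_s$ at a signal step, and is $1-I_s(\mathbf 1)$ at a response step. Its mean is $1-f_s$.

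Differentiation gives $\partial_jI_t(\mathbf 1)=\alpha_j\phi_j-r_j$, with $3p/4\le\alpha_j\le p$. The term $r_j\ge0$ depends only on the later candidates and the fallback of the step, and $\mathbb Er_j\le2pf_t$.

Since $|n_j|\le|B|^d=\tilde O(1)$ and $\mathbb E\omega_t\le e^{1-y}$, we get $|\Xi|=\tilde O(1)e^{-y}$. This proves the first claim.

Suppose now that $F$ is tame. A token $u'$ has a tuple contained in $B$ with probability at most $(o(u')+\bar o(u'))^d$. Moreover,

$$\sum_{u'}(o(u')+\bar o(u'))^d\le2^d\big(\lambda_{22}+(\gamma y)^{d-1}My\big)=O(M^{2\delta}).\tag{17}$$

Two parts of $\Xi$ can be negative, and we bound both using $\omega_t\le1$.

- The terms $r_jn_j$ contribute $O(\gamma yM^{2\delta})$. This follows from (17), since a candidate carries each token with probability at most $\gamma$.
- In the terms $\alpha_j\phi_jn_j$, the tuples that meet $B^-$ contribute at most $d\sum_{u'}o(u')\bar o(u')(o(u')+\bar o(u'))^{d-1}=O(\gamma yM^{2\delta})$.

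All other contributions to $\Xi$ are nonnegative.

Finally, let $F$ contain a token $u$ of mass at least $1/32$. This token is never erased, and its tuple lies in $B^+$. We keep only its contribution, and at first ignore usability and pruning.

For $s_1<\dots<s_d<t$, consider the event that the marks of $u$ before $t$ are exactly $s_1,\dots,s_d$, with colors $1,\dots,d$ in this order. For fixed $t$, these events are disjoint. In the expectation weighted by $\omega_t$:

- step $s_i$ contributes $\frac3{8d}x_{s_i}(u)(1-f_{s_i})$;
- any other step $s\neq t$ contributes at least $(1-f_s)(1-2x_s(u))$;
- step $t$ contributes at least $\frac14\cdot K\cdot\frac{3p}4x_t(u)$.

By (2), $\prod_s(1-2x_s(u))\ge1/2$. Summing over $s_1<\dots<s_d<t$ gives

$$\Omega\big(\pi\,(1/32-d\gamma)^{d+1}\big)=\Omega(\pi).$$

By Lemma 4, usability and pruning remove at most $O(M^{-\delta})$ of this. Hence $\Xi\ge\Omega(\pi)\iota-O(M^{-\delta})$, and (16) proves the second claim. ∎

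**Proof of Theorem 1.** Inequality (3) was shown in Section IV-A. For (4), average the bounds of Lemmas 1 and 5.

If $F$ is not tame, the gain $e^{-y}M^{-1/2+\delta/5}$ of the first rule exceeds the loss $\tilde O(M^{-1/2})e^{-y}$ of the second. What remains is larger than $\gamma e^{-y}$.

If $F$ is tame, the average is at most

$$\pi(1-c_2\gamma\iota/2)+\tilde O(M^{-1/2-\delta/4}),$$

and $\pi\le\exp(-y-\frac12\sum_tf_t^2)$. Either form of eligibility thus gives a factor $1-c_1\gamma$.

In both cases, the additive error is at most $M^{-0.5002}$ for large $M$. ∎

## V. CONCLUSION

We studied real-time advertising when repeated exposures of a vehicle are capped and future mobility is arbitrary. If each strategy reaches at most $M$ vehicles, the best competitive ratio exceeds one half by $\Theta(\sqrt{\log M/M})$, and a polynomial-time algorithm attains this order. The result assumes that the reach of each strategy is announced before the choice, and that traffic does not react to the advertiser. The leading constant, and the exact ratio for small $M\ge2$, remain open.

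## REFERENCES

[1] S. Hosseinalipour, A. Nayak, and H. Dai, "Real-time strategy selection for mobile advertising in VANETs," in *Proc. IEEE GLOBECOM*, 2017.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, 1978.

[3] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. STOC*, 1990.

[4] M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam, "Edge-weighted online bipartite matching," in *Proc. FOCS*, 2020, arXiv:2005.01929.

[5] R. Gao, Z. He, Z. Huang, Z. Nie, B. Yuan, and Y. Zhong, "Improved online correlated selection," in *Proc. FOCS*, 2021, arXiv:2106.04224.

[6] G. Blanc and M. Charikar, "Multiway online correlated selection," in *Proc. FOCS*, 2021, arXiv:2106.05579.

[7] N. R. Devanur, Z. Huang, N. Korula, V. S. Mirrokni, and Q. Yan, "Whole-page optimization and submodular welfare maximization with online bidders," *ACM Trans. Economics and Computation*, vol. 4, 2016.

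[8] M. Kapralov, I. Post, and J. Vondrák, "Online submodular welfare maximization: Greedy is optimal," in *Proc. SODA*, 2013, arXiv:1204.1025.

[9] S. Dobzinski and M. Schapira, "An improved approximation algorithm for combinatorial auctions with submodular bidders," in *Proc. SODA*, 2006.

[10] N. Buchbinder, M. Feldman, Y. Filmus, and M. Garg, "Online submodular maximization: Beating 1/2 made simple," arXiv:1807.05529, 2018.

[11] B. Barak et al., "Beating the random assignment on constraint satisfaction problems of bounded degree," in *Proc. APPROX/RANDOM*, 2015.

[12] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Functional Analysis*, vol. 262, 2012.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, ch. 9.

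[15] A. Lempel, S. Even, and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs: International Symposium*, 1967.
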